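# A short proof of convergence for sampled interval probability estimates of system reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the inputs of a black box model are described by finitely many weighted boxes, and that we estimate from test runs the lower and upper probabilities of an acceptable output. Joslyn and Kreinovich proved that, for a continuous model, a closed acceptable set and a dense sequence of test inputs, the lower estimate becomes exact after finitely many runs. They proved a companion result for an upper estimate with a tolerance. We derive both results from one short lemma on open sets. Like the original proof, the lemma needs boxes with non-empty interior. We show that the theorem can fail otherwise, and give the exact density condition under which it holds for arbitrary boxes.

*Keywords:* Interval probability; Reliability analysis; Dempster–Shafer theory; Random sets; Dense sampling

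## 1. Introduction

We consider a technical system whose state $y=f(x)$ is determined by a vector $x$ of parameters. For a bridge, $x$ might list the loads and the strengths of the members, and $y$ the resulting deflections. The system is acceptable when $y$ lies in a given set $B_0$.

The distribution of $x$ is often known only in part. We may know how often each supplier is used and what tolerances each one guarantees, but nothing about how the parameters vary within those tolerances. The probability of an acceptable state is then confined only to an interval $[\underline P,\overline P]$. Moreover, $f$ may be available only through a list of test runs, from which the endpoints must be estimated.

Joslyn and Helton [4] proposed such estimates, and Joslyn and Kreinovich [5] justified them. The main theorem of [5], Theorem 2 there, states that the estimate of $\underline P$ is eventually exact if $f$ is continuous, $B_0$ is closed and the test inputs are dense. Their Theorem 9 treats $\overline P$. Each proof uses an $\varepsilon$–$\delta$ argument with separate cases for interior and boundary points of a box.

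In this paper, we replace both arguments by one observation: a long enough initial segment of a dense sample detects every non-degenerate box that meets a given open set. Applied to the inputs that cause failure, this gives the main theorem. Applied to the inputs that come within a tolerance of success, it gives the upper result. The complete proof of the main theorem consists of the two short paragraphs for Lemma 2 and Theorem 3 in the Appendix.

The problem belongs to the Dempster–Shafer theory of evidence [1,8] and to the theory of random sets [7]. We indicate what we take from earlier work in the comments to each section. None of our proofs relies on a cited result.

## 2. Probability bounds from the input information

We first fix the notation and identify the quantities to be estimated.

### 2.1 Input boxes

Let $A_1,\dots,A_N\subset\mathbb R^n$ be *boxes*, that is, products of non-empty closed bounded intervals. They carry masses $p_j\ge0$ with $\sum_jp_j=1$. A box is *non-degenerate* if all its sides have positive length. Such a box is the closure of its interior. Put $X:=\bigcup_jA_j$.

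Throughout, $f:\mathbb R^n\to\mathbb R^m$ is continuous and $B_0\subseteq\mathbb R^m$ is non-empty and closed. The sets of good and failing inputs are

$$G:=f^{-1}(B_0),\qquad F:=\mathbb R^n\setminus G.$$

Thus $F$ is open. The *plausibility* of a set $E\subseteq\mathbb R^n$ is the total mass of the boxes that meet it:

$$\operatorname{Pl}(E):=\sum_{j:\,A_j\cap E\ne\emptyset}p_j .$$

Clearly $E\subseteq E'$ implies $\operatorname{Pl}(E)\le\operatorname{Pl}(E')$.

### 2.2 Consistent measures and their bounds

A probability measure is *consistent* with the input information if it has the form $P=\sum_jp_jP_j$, where each $P_j$ is a Borel probability measure with $P_j(A_j)=1$.

**THEOREM 1** ([5], Theorem 1). *The least and greatest values of $P(G)$ over all consistent $P$ are*

$$\underline P:=\sum_{j:\,f(A_j)\subseteq B_0}p_j=1-\operatorname{Pl}(F),\qquad \overline P:=\sum_{j:\,f(A_j)\cap B_0\neq\emptyset}p_j=\operatorname{Pl}(G).\tag{1}$$

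### 2.3 Comments

- All proofs are collected in the Appendix.
- In [5], the boxes and masses are products formed from independent information on each coordinate, and $B_0$ is a box. That setting is a special case of ours. The authors already note that their main theorem needs $B_0$ only to be closed.
- The bounds (1) are Dempster's lower and upper probabilities [1], or belief and plausibility [8]. Writing belief as one minus the plausibility of the complement is standard, and is used for sampling estimates by Helton et al. [2].

## 3. Basic results on sampling

Let $x_1,x_2,\dots\in\mathbb R^n$ be the test inputs, let $y_k:=f(x_k)$, and put $D_M:=\{x_1,\dots,x_M\}$. We call the sample *dense* if every open set that meets $X$ contains some $x_k$. This holds if the $x_k$ are everywhere dense in $X$, or in any larger set such as $\mathbb R^n$.

**LEMMA 2.** *Let the boxes be non-degenerate and the sample dense. For every open $U\subseteq\mathbb R^n$ there is an $M_0$ such that*

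$$\operatorname{Pl}(U\cap D_M)=\operatorname{Pl}(U)\quad\text{for all }M\ge M_0 .$$

### 3.1 The lower estimate

The estimate of $\underline P$ from [4,5] counts each box in which no failure has yet been observed:

$$\underline P_M:=\sum_{j:\ \forall k\le M\,(x_k\in A_j\,\Rightarrow\,y_k\in B_0)}p_j\;=\;1-\operatorname{Pl}(F\cap D_M).\tag{2}$$

We can now state the main theorem.

**THEOREM 3** ([5], Theorem 2 and Corollary 3). *Let $f$ be continuous, $B_0$ closed, the boxes non-degenerate and the sample dense. Then there is an $M_0$ such that $\underline P_M=\underline P$ for all $M\ge M_0$. In particular, $\underline P_M\to\underline P$.*

### 3.2 The upper estimate

The obvious estimate of $\overline P$ is $\operatorname{Pl}(G\cap D_M)$. Lemma 2 does not apply to it, because $G$ need not be open, and indeed the estimate can fail. For the single box $[0,1]$, with $f(x)=x$, $B_0=[1,2]$ and all $x_k\in(0,1)$, it is always $0$, although $\overline P=1$ ([5], Theorem 5).

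Following [5], we therefore allow a tolerance $\alpha>0$. Let $d$ denote distance in the maximum norm, and put

$$B_\alpha:=\{y:d(y,B_0)\le\alpha\},\qquad G_\alpha:=f^{-1}(B_\alpha).$$

If $B_0$ is a box, then $B_\alpha$ extends each of its sides by $\alpha$ at both ends. The relaxed upper probability and its estimate are

$$\overline P_\alpha:=\operatorname{Pl}(G_\alpha),\qquad \overline P_{\alpha,M}:=\sum_{j:\ \exists k\le M\,(x_k\in A_j,\ y_k\in B_\alpha)}p_j=\operatorname{Pl}(G_\alpha\cap D_M).$$

**THEOREM 4** ([5], Theorem 9). *Under the assumptions of Theorem 3, for every $\alpha>0$ there is an $M_0$ such that $\overline P\le\overline P_{\alpha,M}\le\overline P_\alpha$ for all $M\ge M_0$.*

For small tolerances, the two bounds coincide.

**COROLLARY 5.** *Under the same assumptions, there is an $\alpha_0>0$ such that, for each fixed $\alpha\in(0,\alpha_0)$, we have $\overline P_{\alpha,M}=\overline P$ for all sufficiently large $M$.*

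### 3.3 Comments

- Non-degeneracy is not stated in the theorems of [5]. Their proofs use it when they replace a boundary point of a box by a nearby interior point. Section 4.1 shows that it cannot simply be omitted, and extends the results to degenerate boxes.
- The closest earlier argument is that of [5], from which we keep the plan of finding one witness for each box and taking the largest index. The simplification comes from working with a whole open set instead of approximating a chosen point. This removes the choices of radii, the interior and boundary cases, and the second pass through the argument for the upper estimate. It is remarked in [5], without details, that limit theorems for random sets could also be used.
- An open set meets a set exactly when it meets its closure. This textbook fact, which underlies Lemma 2, is routine in random set theory [7]. Related convergence arguments appear in Hoang and Matthies [3], who intersect random sets with a finite sample, and in Lew and Pavone [6], who sample reachable sets.
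- The numbers $M_0$ and $\alpha_0$ depend on $f$, so these results do not give a stopping rule. The tolerance in Corollary 5 is fixed. A prescribed sequence $\alpha_M\to0$ need not work ([5], Theorem 10).

## 4. Further results

The same argument handles degenerate boxes and randomly chosen inputs.

### 4.1 The exact density requirement

Take $A_1=[0,1]$ and $A_2=[0,0]$, each of mass $1/2$, with $f(x)=x$ and $B_0=[1,2]$. Take any dense sample that omits $0$. Then $\underline P=0$, but no failure is ever observed in $A_2$, so $\underline P_M\ge1/2$ for all $M$. Thus Theorem 3 is false if we merely delete the word "non-degenerate".

The right condition for arbitrary boxes is the following.

**(D)** For each $j$ with $p_j>0$, the sample points lying in $A_j$ are dense in $A_j$.

**THEOREM 6.** *Let the boxes be arbitrary, possibly degenerate, and let $B_0$ be non-empty and closed.*

1. *If (D) holds, then the conclusions of Theorems 3 and 4 and Corollary 5 hold for every continuous $f$.*
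2. *If (D) fails for the box $A_j$ and $B_0\ne\mathbb R^m$, then there is a continuous $f$ with $\underline P_M\ge\underline P+p_j$ for all $M$.*

### 4.2 Random test inputs

Proposition 4 of [5] shows that independent inputs with a positive continuous density are almost surely dense. For convergence, it suffices to hit the finitely many sets that occur in the proof of Lemma 2. This also gives the bias of the lower estimate.

**PROPOSITION 7.** *Let $f$ be continuous, $B_0$ closed and the boxes non-degenerate. Let the $x_k$ be independent, with a common probability density that is positive on $X$. Then the conclusion of Theorem 3 holds almost surely, as does that of Theorem 4 for each fixed $\alpha>0$. Moreover, with $q_j:=\Pr(x_1\in A_j\cap F)$,*

$$\mathbb E\,\underline P_M-\underline P=\sum_{j:\,A_j\cap F\ne\emptyset}p_j(1-q_j)^M,$$

*and every $q_j$ in this sum is positive.*

## Appendix: Proofs

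**THEOREM 1.** We have $P_j(G)=1$ if $A_j\subseteq G$, and $P_j(G)=0$ if $A_j\subseteq F$. Any other box meets both $F$ and $G$, so point masses give $P_j(G)$ either of the extreme values $0$ and $1$. Since the $P_j$ can be chosen separately, the extremes of $\sum_jp_jP_j(G)$ are those in (1). ∎

**LEMMA 2.** If $U$ meets $A_j$, then it meets the interior of $A_j$, because $U$ is open and $A_j$ is the closure of its interior. By density, the non-empty open set $U\cap\operatorname{int}A_j\subseteq X$ contains a sample point $x_{k_j}$. Once $M$ is at least as large as these finitely many indices $k_j$, the sets $U$ and $U\cap D_M$ meet the same boxes. ∎

**THEOREM 3.** The set $F=f^{-1}(\mathbb R^m\setminus B_0)$ is open. By (1), (2) and Lemma 2, for all large $M$,

$$\underline P_M=1-\operatorname{Pl}(F\cap D_M)=1-\operatorname{Pl}(F)=\underline P.\qquad∎$$

**THEOREM 4.** The set $V:=\{x:d(f(x),B_0)<\alpha\}$ is open, and $G\subseteq V\subseteq G_\alpha$. By Lemma 2 and the monotonicity of $\operatorname{Pl}$, for all large $M$,

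$$\operatorname{Pl}(G)\le\operatorname{Pl}(V)=\operatorname{Pl}(V\cap D_M)\le\operatorname{Pl}(G_\alpha\cap D_M)\le\operatorname{Pl}(G_\alpha).$$

The first, fourth and fifth terms are $\overline P$, $\overline P_{\alpha,M}$ and $\overline P_\alpha$. ∎

**COROLLARY 5.** If $A_j$ misses $G$, the continuous function $d(f(x),B_0)$ is positive on the compact set $A_j$, and so has a positive minimum there. Let $\alpha_0$ be the least of these minima, or $1$ if there are none. For $0<\alpha<\alpha_0$, the sets $G$ and $G_\alpha$ meet the same boxes. Hence $\overline P_\alpha=\overline P$, and Theorem 4 applies. ∎

**THEOREM 6.** *Part 1.* Discard the boxes of mass zero, which changes none of the sums. For open $U$, condition (D) says that each non-empty set $U\cap A_j$ contains a sample point $x_{k_j}$. The last sentence of the proof of Lemma 2 then gives the conclusion of that lemma. The proofs of Theorems 3 and 4 and Corollary 5 use density and non-degeneracy only through this conclusion.

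*Part 2.* We use the bump function from the proof of Theorem 8 in [5]. Choose $x^*\in A_j$ and $r>0$ such that $\|x_k-x^*\|\ge r$ whenever $x_k\in A_j$. Choose $b\in B_0$ and $c\notin B_0$, and put

$$f(x):=b+\max\left(0,\,1-\frac{\|x-x^*\|}{r}\right)(c-b).$$

Then $f(x^*)=c$, while $f(x_k)=b$ for every $x_k\in A_j$. So $A_j$ meets $F$ but never meets $F\cap D_M$. Every box that meets $F\cap D_M$ also meets $F$, and therefore

$$\underline P_M-\underline P=\operatorname{Pl}(F)-\operatorname{Pl}(F\cap D_M)\ge p_j.\qquad∎$$

**PROPOSITION 7.** Fix an open set $U$. If $U$ meets $A_j$, then $U\cap A_j$ contains the non-empty open set $U\cap\operatorname{int}A_j$, and so has positive sampling probability $q_j(U)$. The probability that $D_M$ misses $U\cap A_j$ is $(1-q_j(U))^M$, which tends to $0$. Almost surely, then, each of these finitely many sets contains a sample point, and the conclusion of Lemma 2 holds for $U$.

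Taking $U=F$ and $U=V$ in the proofs of Theorems 3 and 4 gives the almost sure statements. Finally, by (1) and (2),

$$\underline P_M-\underline P=\sum_{j:\,A_j\cap F\ne\emptyset}p_j\,\mathbf 1\{A_j\cap F\cap D_M=\emptyset\},$$

and taking expectations gives the formula. ∎
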